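# Inverse Causality versus Bandwidth: Sharp Thresholds for Portmanteau and Wald Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural shocks move the future of omitted variables. This paper asks how much such inverse causality can distort a test of weak exogeneity based on $M$ lags and $T$ observations. The marginal law of the omitted variables is held fixed, and their dependence on past shocks is arbitrary. For conditionally homoskedastic shocks, the Haugh–Hong Portmanteau statistic, scaled with the autocovariances of the omitted variables, is asymptotically normal under every form of inverse causality if and only if $M/T\to0$. Its worst-case error in a smooth distance has exact order $M^{-1/2}+(M/T)^{1/2}$. The Wald statistic has the same robustness only when $M^2/T\to0$. For larger $M$ it can reject a true null with probability tending to one, even though both series are marginally i.i.d. Gaussian. Deleting the cross-products exposed to inverse causality is therefore unnecessary, and it can destroy consistency.

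## 1 Introduction

A shock series $X$ is weakly exogenous when it cannot be predicted from its own past or from the past of omitted variables $Z$. This hypothesis leaves free the effect of past $X$ on present $Z$, which Andriollo (2026) calls *inverse causality*. He shows that this channel enters the variance of the Portmanteau statistic of Haugh (1976) and Hong (1996), even when each series is i.i.d. His asymmetric statistic deletes every cross-product through which it can enter.

That observation leaves the magnitude of the effect undetermined. Suppose the law of $Z$ is given, but $Z$ may depend on past shocks in any way compatible with that law. How far can the null distribution be moved? Standard limit theory does not answer this question, because it assumes independence or weak dependence of the joint process and so restricts the channel under study.

This paper gives three answers. First, inverse causality has no first-order effect on the Portmanteau statistic when $M\to\infty$ and $M/T\to0$. The result is uniform, uses four moments, and needs no stationarity, mixing or cumulant condition on the joint process. Second, the worst-case approximation error has exact order $M^{-1/2}+(M/T)^{1/2}$. The term $(M/T)^{1/2}$ is attained by a feedback that rearranges the sine coefficients of $Z$ without changing its law. Third, the same feedback shifts the mean of the standardized Wald statistic by a multiple of $M/\sqrt T$. The largest safe number of lags is thus $o(T)$ for the Portmanteau test and $o(\sqrt T)$ for the Wald test.

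**Literature.** The paper relates to three strands of work. The first concerns Portmanteau tests with many lags. Hong (1996) and Bouhaddioui and Roy (2006) treat independent series. For autocorrelations, Shao (2011) and Xiao and Wu (2014) show that many lags remove the effect of fourth-order dependence. They allow conditional heteroskedasticity, which is excluded here, but they require eight moments and rapidly decaying dependence. Theorem 1 shows that the decay is needed only for the marginal law of $Z$, and it adds a sharp rate.

The second strand concerns regressions with many predetermined regressors. Gupta and Seo (2023) study Wald tests under joint dependence conditions, with $M^3/T\to0$ in autoregressions. Mikusheva and Sølvsten (2025) trace the bias of least squares under linear feedback to correlation between the design matrix and the score. The same correlation drives the lower bounds below.

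The third strand concerns adaptive designs. Lattimore (2023) inflates the self-normalized score by choosing covariates adaptively, with no constraint on their marginal law. Here that law is prescribed, as in the causal couplings of Lassalle (2018). To my knowledge, the two thresholds and the worst-case rate are new.

**Outline.** Section 2 defines the statistics and locates inverse causality in them. Section 3 states the asymptotic results. Section 4 revisits existing simulation evidence, and Section 5 concludes. Appendices A–C contain the proofs.

## 2 Quadratic Statistics under Inverse Causality

Section 2.1 sets out the framework, and Section 2.2 gives an exact variance identity. Its proof is in Appendix A.

### 2.1 Preliminaries

Let $X_t\in\mathbb R^{d_1}$ and $Z_t\in\mathbb R^{d_2}$ be adapted to a filtration $\mathcal I(t)$. The dimensions are fixed, and the joint law may change with $T$. Write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Throughout, $N$ is standard normal, with density $\phi$ and distribution function $\Phi$.

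**Assumption 1.** $\mathbb E[X_t|\mathcal I(t-1)]=0$, $\mathbb E[X_tX_t'|\mathcal I(t-1)]=I$ and $\mathbb E[\|X_t\|^4|\mathcal I(t-1)]\le K$.

The first equality is the null hypothesis. Following Andriollo (2026), define

$$\mathcal T_\omega=\sum_{j=1}^{T-1}\omega(j)\|\widehat\Gamma_{XZ}(j)\|^2=\mathcal T_{1\omega}+\mathcal T_{2\omega},\qquad \widehat\Gamma_{XZ}(j)=\frac1T\sum_{t=j+1}^TX_tZ_{t-j}',$$

$$\mathcal T_{1\omega}=\frac1{T^2}\sum_{j<t}\omega(j)\|X_t\|^2\|Z_{t-j}\|^2,\qquad \mathcal T_{2\omega}=\frac2{T^2}\sum_{j<s<t}\omega(j)\langle X_t,X_s\rangle\langle Z_{t-j},Z_{s-j}\rangle .$$

Let $\Gamma(h)=\mathbb E[Z_{t+h}Z_t']$. The standardized statistic is

$$H=\frac{T\mathcal T_\omega-\mu}{\sigma},\qquad \mu=d_1d_2\sum_{j<T}\Big(1-\frac jT\Big)\omega(j),\qquad \sigma^2=2d_1\sum_{j,l<T}\omega(j)\omega(l)\|\Gamma(j-l)\|^2 .$$

The scale is the usual Bartlett-type variance for independent series. Its feasible version $\widehat\sigma$ uses the sample autocovariances $\widehat\Gamma(h)=T^{-1}\sum_tZ_{t+h}Z_t'$, and gives the statistic $\widehat H$.

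For the Wald test, put $Z_s=0$ for $s\le0$ and define

$$\xi_t=(Z_{t-1}',\dots,Z_{t-M}')',\qquad S=\sum_{t\le T}\xi_tX_t',\qquad V=\sum_{t\le T}\xi_t\xi_t',\qquad \mathcal W=\operatorname{tr}(S'V^{-1}S).$$

It tests $p=d_1d_2M$ restrictions. For the truncated weights $\omega(j)=1\{j\le M\}$, we have $T^2\mathcal T_\omega=\|S\|^2$.

### 2.2 Where Inverse Causality Enters

**Proposition 1.** *Let $d_1=1$, let the weights be truncated, and let $Z$ have finite fourth moments. Under Assumption 1,*

$$T^4\operatorname{Var}[\mathcal T_{2\omega}]=4\sum_{s<t}\mathbb E(\xi_s'\xi_t)^2+4\,\mathbb E\big[S'VS-\operatorname{tr}V^2\big].$$

The first term depends only on the law of $Z$. Since $\mathbb E[SS']=\mathbb EV$, the second equals $4\,\mathbb E\operatorname{tr}[(SS'-V)(V-\mathbb EV)]$, and it vanishes under independence. Inverse causality therefore acts on the variance only by aligning the sampling error $V-\mathbb EV$ with the score $S$. The marginal law of $Z$ fixes the size of that error, so a bound that holds for every feedback is possible.

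## 3 Asymptotic Theory

Section 3.1 gives the upper bounds, Section 3.2 shows that they are sharp, and Section 3.3 considers alternatives. The proofs are in Appendices B and C.

### 3.1 Uniform Asymptotics under the Null

**Assumption 2.** $Z$ has mean zero and is covariance stationary, with $\Gamma(0)=I$ and $\sum_h\|\Gamma(h)\|\le K$. For all $t,h$ and all coordinates $a,b$,

$$\sum_s\big|\operatorname{Cov}(Z_{a,t+h}Z_{b,t},\,Z_{a,s+h}Z_{b,s})\big|\le K .$$

**Assumption 3.** $1\le M<T$, $\ 0\le\omega(j)\le K(1+j/M)^{-2}$ and $\sum_{j<T}\omega(j)^2\ge M/K$.

Assumption 2 concerns $Z$ alone. It holds for standardized stationary processes with summable autocovariances and fourth cumulants. It also follows from the mixing condition in Andriollo (2026, Assumption 2). Indeed, with his summable sequence $\beta(k)=\alpha(k)^{\delta/(8+\delta)}$, Davydov's inequality bounds the covariance at distance $k=|s-t|$ by $C\beta(k)$ if $k\le|h|$, and by $C\beta(k-|h|)$ otherwise. Assumption 3 covers the truncated, Bartlett, Parzen, Daniell and quadratic spectral kernels. Together the two assumptions give $\sigma^2\asymp M$.

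Let $\mathsf d(U,U')=\sup_\varphi|\mathbb E\varphi(U)-\mathbb E\varphi(U')|$, where $\varphi$ ranges over functions whose first three derivatives are bounded by one. Put

$$r_M=M^{-1/2}+(M/T)^{1/2}.$$

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$, depending only on $K,d_1,d_2$, such that*

$$\mathsf d(H,N)\le Cr_M,\qquad \mathbb E(\widehat\sigma/\sigma-1)^2\le CM/T .$$

*Hence, if $M\to\infty$ and $M/T\to0$, then $\sup_x|\Pr(\widehat H\le x)-\Phi(x)|\to0$ uniformly over all joint laws satisfying Assumptions 1–2.*

The theorem allows $Z_t$ to be any function of the entire history of the shocks and of outside noise, provided its marginal law satisfies Assumption 2. Unlike Theorem 1 of Andriollo (2026), it deletes no cross-products. It also dispenses with conditional homokurtosis, eighth moments, and the joint dependence condition used there beyond $M=o(\sqrt T)$.

**Theorem 2.** *Fix a law for $Z$ that satisfies Assumption 2 and has an everywhere positive definite spectral density. If $M\to\infty$ and $M^2/T\to0$, then $(\mathcal W-p)/\sqrt{2p}\xrightarrow{d}N$ along every sequence of joint laws with this marginal that satisfy Assumption 1.*

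### 3.2 A Least Favorable Inverse Causality

In this subsection $d_1=d_2=1$ and the weights are truncated, so $\sigma^2=2M$. Let $\mathcal P$ be the class of joint laws under which each series is i.i.d. $\mathcal N(0,1)$ and $X_t$ is independent of the joint past. We construct three members $P_\iota$, $\iota\in\{-1,0,1\}$.

Under $P_0$ the two series are independent. To obtain $P_{\pm1}$, draw a sample from $P_0$ and take two adjacent periods $I_1=(u,u+n]$ and $I_2=(u+n,u+2n]$. Unless stated otherwise, $u=0$ and $n=\lfloor T/2\rfloor$. The vectors

$$e_k(j)=\sqrt{\tfrac2{M+1}}\,\sin\frac{\pi kj}{M+1},\qquad 1\le j,k\le M,$$

form an orthonormal basis of $\mathbb R^M$. Pair the index $k$ with $\bar k=M+1-k$, and proceed as follows.

1. From the first period, compute the normalized score $g=(\sum_{I_1}\xi_t\xi_t')^{-1/2}\sum_{I_1}\xi_tX_t$ and its coefficients $g_k=e_k'g$.
2. Cut $z=(Z_t)_{t\in I_2}$ into $q=\lfloor n/M\rfloor$ blocks of length $M$ and a remainder. Let $z_k\in\mathbb R^q$ collect the coefficients of these blocks on $e_k$.
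3. For each $k\le M/2$, exchange $z_k$ and $z_{\bar k}$ if necessary, so that $(g_k^2-g_{\bar k}^2)(\|z_k\|^2-\|z_{\bar k}\|^2)$ has sign $\iota$.

The vector $g$ is standard normal and independent of the original $Z$. The exchanges are therefore decided by fair coins, and $Z$ remains i.i.d. Gaussian. They use only earlier shocks, so $P_\iota\in\mathcal P$.

**Theorem 3.** *Let $M\to\infty$ and $M/T\to0$, and put $\kappa=1/(3\pi^{3/2})$.*

*(i) If $M^2/T\to\infty$, then for every $x$,*
$$P_\iota(H>x)-P_0(H>x)=\big(\iota\kappa\,x\phi(x)+o(1)\big)\sqrt{M/T}.$$

*(ii) If $M/\sqrt T\to\lambda<\infty$, then under $P_\iota$,*
$$(\mathcal W-M)/\sqrt{2M}\xrightarrow{d}\mathcal N\big(-\iota\kappa\lambda/\sqrt2,\,1\big).$$

*(iii) If $M^2/T\to\infty$, then $(\mathcal W-M)/\sqrt{2M}\to+\infty$ in probability under $P_{-1}$. The same happens along a sequence of jointly strictly stationary laws in $\mathcal P$.*

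Under $P_0$ the Wald statistic is exactly $\chi^2_M$, so its failure is due entirely to inverse causality. Estimating the error variance changes nothing. When $M=O(\sqrt T)$, the residual variance is $I+O_p(T^{-1/2})$, which moves $\mathcal W$ by $O_p(1)$. In (iii), it is at most $1+O_p(T^{-1/2})$.

**Corollary 1.** *If $M\to\infty$ and $M/T\to0$, then $\sup_{\mathcal P}\mathsf d(H,N)\asymp r_M$. Under $P_0$, in contrast, $\mathsf d(H,N)\le C(M^{-1/2}+M/T)$.*

The worst-case error is smallest at $M\asymp\sqrt T$, where it has order $T^{-1/4}$. Under independence, order $T^{-1/3}$ is attainable. The next result shows that the condition $M/T\to0$ cannot be dropped, whatever reference distribution is computed from the marginals.

**Proposition 2.** *Let $X$ be i.i.d. symmetric signs, and let $M/T$ stay bounded away from zero. Consider the law of $H$ when $Z$ is an independent copy of $X$, and its law when $Z_t=X_{t-1}$. Both are tight, and along no subsequence do they have the same limit.*

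### 3.3 Behavior under the Alternatives

Suppose that Assumptions 2–3 hold with $M/T\to0$, and that $\widehat\Gamma_{XZ}(j)$ has a nonzero probability limit at a lag with $\liminf\omega(j)>0$. Then

$$\widehat H\ge\big(T\omega(j)\|\widehat\Gamma_{XZ}(j)\|^2-CM\big)/\widehat\sigma\to\infty .$$

The asymmetric statistic does not share this property. It keeps only the part $\mathcal T_{2\omega}^c$ of $\mathcal T_{2\omega}$ with $t-s<j$:

$$\mathcal T^{(Hete)}=\frac{T\mathcal T_{1\omega}-\mu}{\sqrt{D}}+\frac{T\mathcal T^c_{2\omega}}{\sqrt{D^{(Hete)}}}.$$

Here $D\sim2d_1d_2\sum_j\omega(j)^2$ is Hong's scale. The scale $D^{(Hete)}$ is the null variance of $T\mathcal T_{2\omega}^c$, which depends only on the law of $Z$.

**Proposition 3.** *Let $Z$ be i.i.d. symmetric signs and let $X_t=Z_{t-1}$. Whenever $D^{(Hete)}>0$, the statistic $\mathcal T^{(Hete)}$ has mean zero and variance one.*

The shock here is perfectly predictable, yet the statistic does not diverge. The consistency claim in Theorem 2 of Andriollo (2026) thus fails as stated. Its proof treats $\mathcal T_{1\omega}$ as though it were $\mathcal T_\omega$.

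## 4 The Simulation Evidence Revisited

The benchmark simulated in Andriollo (2026) is scaled by $D$. For the kernels listed above, $\sigma^2/D\to\sum_h\|\Gamma(h)\|^2/d_2$. Theorem 1 therefore predicts overrejection when $Z$ is autocorrelated, by an amount that asymptotically does not depend on inverse causality.

In his linear design, $Z_t=\alpha Z_{t-1}+\beta_1X_{t-1}+\epsilon_t$, this ratio is $(1+\alpha^2)/(1-\alpha^2)$ for every $\beta_1$. He reports the following rejection rates at the 5% level, with $T=1000$ and $M=36$.

| | Limit of $\sigma^2/D$ | $\beta_1=0$ | $\beta_1=0.4$ | $\beta_1=1$ |
|---|---|---|---|---|
| $\alpha=0$ | 1.00 | 0.046 | 0.043 | 0.050 |
| $\alpha=0.5$ | 1.67 | 0.084 | 0.079 | 0.087 |
| $\alpha=0.7$ | 2.92 | 0.135 | 0.133 | 0.147 |

As predicted, the distortion grows with persistence and is already present at $\beta_1=0$. Replacing $D$ by $\widehat\sigma^2$ removes it asymptotically.

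## 5 Conclusion

Once the marginal law of the omitted variables is fixed, unrestricted inverse causality is asymptotically harmless for the Portmanteau test with $o(T)$ lags and for the Wald test with $o(\sqrt T)$ lags. Both ranges are sharp.

The results concern observed, conditionally homoskedastic shocks. The matching rates are for the distance $\mathsf d$. For rejection probabilities, the paper proves uniform convergence and the lower bound in Theorem 3(i), without a matching upper bound. The least favorable feedback depends on $T$ and $M$, so it marks the limits of uniform inference and need not describe a typical macroeconomic sample.

## Appendix A: Proof of Proposition 1 and Auxiliary Lemmas

Except in Lemma A.4, $X$ is scalar in this appendix. The vector $\xi_t$ stacks $L\le T$ lags, and $\Sigma$ is the matrix with $(j,l)$ block $\Gamma(l-j)$. For an integer interval $I\subset[1,T]$, put

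$$V_I=\sum_{t\in I}\xi_t\xi_t',\qquad R_I=V_I-|I|\Sigma,\qquad R_t=R_{[1,t]},\qquad S_t=\sum_{s\le t}\xi_sX_s .$$

### A.1 Proof of Proposition 1

Let $Y_t=\sum_{s\le t}\eta_sX_s$, and let $A_t$ be symmetric matrices. Telescoping $Y_t'A_tY_t$ gives

$$\sum_tY_{t-1}'(A_t-A_{t-1})Y_{t-1}=Y_T'A_TY_T-2\sum_tX_t\,\eta_t'A_tY_{t-1}-\sum_tX_t^2\,\eta_t'A_t\eta_t. \tag{A.1}$$

With $L=M$, we have $T^2\mathcal T_{2\omega}=2\sum_tX_t\xi_t'S_{t-1}$. This is a martingale with variance $4\sum_t\mathbb E(\xi_t'S_{t-1})^2$. Apply (A.1) with $\eta_t=\xi_t$ and $A_t=V_{[1,t]}$. The middle sum has mean zero. The last sum has the same mean as $\sum_{s\le t}(\xi_s'\xi_t)^2=\operatorname{tr}V^2-\sum_{s<t}(\xi_s'\xi_t)^2$. ∎

### A.2 Bounds from the Marginal Law

Assumptions 1–2 hold from here on. For $a=(a_1',\dots,a_L')'$, let $\hat a(\theta)=\sum_ja_je^{ij\theta}$, and let $\int$ denote the average over $\theta\in[0,2\pi]$. Define three norms:

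$$[a]=\Big(\int\|\hat a\|^4\Big)^{1/4},\qquad [A]_*=\sup_{[a],[b]\le1}|a'Ab|,\qquad \|B\|_\circ=\sum_h\sup_i|B_{i,i+h}| .$$

They have the following properties.

- By Parseval's identity and $\|\hat a(\theta)\|^2\le L\|a\|^2$, we have $\|a\|\le[a]\le L^{1/4}\|a\|$.
- By Cauchy–Schwarz, $0\preceq A\preceq A_1$ implies $[A]_*\le[A_1]_*$.
- The norm $\|\cdot\|_\circ$ is submultiplicative and dominates $\|\cdot\|_{op}$. Moreover $[\Sigma]_*\le\|\Sigma\|_\circ\le C$.

If $A$ has blocks $A(l-j)$, then $a'Ab=\int\hat a^*f_A\hat b$ with $f_A(\theta)=\sum_{|h|<L}A(h)e^{-ih\theta}$. Hölder's inequality and Parseval's identity give

$$[A]_*^2\le\sum_{|h|<L}\|A(h)\|^2,\qquad \|A\|_{op}\le\sup_\theta\|f_A(\theta)\|. \tag{A.2}$$

**Lemma A.1.** *For deterministic $B$ with $\|B\|_\circ\le1$:*

*(a) $\mathbb E[B\xi_t]^4\le CL^2$;*

*(b) $\mathbb E\max_t[BS_t]^4\le CT^2L^2$;*

*(c) $\mathbb E[R_I]_*^2\le CL(|I|+L)$;*

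*(d) $\mathbb E\big(T^{-1}\sum_t[R_t]_*^4\big)^{1/2}\le CTL$.*

*Proof.* (a) Split $B$ into its diagonals, and split each diagonal according to the coordinate of $Z$ that it multiplies. By the triangle inequality, it suffices to treat a scalar sequence $a_j=c_jZ_{b,s-j}$ with deterministic $|c_j|\le1$. Parseval's identity gives $[a]^4=\sum_{|h|<L}(\sum_ja_ja_{j+h})^2$. The inner sum has absolute mean at most $L\|\Gamma(h)\|$ and variance at most $KL$. Summing over $h$ proves (a).

(b) Apply Doob's inequality to the submartingale $[BS_t]$, and then Burkholder's inequality at each $\theta$. This gives the bound $CT\sum_t\mathbb E(X_t^4[B\xi_t]^4)$. Assumption 1 and (a) conclude.

(c) Let $\tilde\xi_t$ be the lag vector of the sequence $Z_s1\{s\in I\}$, and put $\tilde V_I=\sum_{t\in\mathbb Z}\tilde\xi_t\tilde\xi_t'$. This matrix is block Toeplitz, with blocks $C_I(h)=\sum_{s,s+h\in I}Z_{s+h}Z_s'$. For $|h|<L$,

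$$\mathbb E\big\|C_I(h)-|I|\Gamma(h)\big\|^2\le C|I|+L^2\|\Gamma(h)\|^2 .$$

By (A.2), $\mathbb E[\tilde V_I-|I|\Sigma]_*^2\le CL(|I|+L)$. In particular, $\mathbb E[\tilde V_J]_*^2\le CL^2$ when $|J|\le2L$. For $I=(u,v]$,

$$V_I-\tilde V_I=\sum_{t\in I,\,t\le u+L}\xi_t\xi_t'-\sum_{t\in I,\,t\le u+L}\tilde\xi_t\tilde\xi_t'-\sum_{t>v}\tilde\xi_t\tilde\xi_t' .$$

Each of the three sums is positive semidefinite and dominated by some $\tilde V_J$ with $|J|\le2L$. Hence

$$\mathbb E[V_I-\tilde V_I]_*^2\le CL^2, \tag{A.3}$$

and (c) follows.

(d) We use a dyadic decomposition of Rademacher–Menshov type. For $2^mL\le T$, let $\mathcal D_m$ partition $[1,T]$ into consecutive intervals of length $2^mL$, the last possibly shorter. The interval $[1,t]$ is a disjoint union of at most one member of each $\mathcal D_m$ and an initial segment of some $J\in\mathcal D_0$. By monotonicity, that segment contributes at most $[R_J]_*+CL$. A member of $\mathcal D_m$ is used for at most $2^{m+1}L$ values of $t$. Therefore

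$$\Big(\frac1T\sum_t[R_t]_*^4\Big)^{1/4}\le CL+C\sum_m\Big(\frac{2^mL}T\Big)^{1/4}\Big(\sum_{I\in\mathcal D_m}[R_I]_*^2\Big)^{1/2}.$$

By (c), each square root has $L^2$ norm at most $C\sqrt{TL}$. The geometric weights have a bounded sum. ∎

### A.3 The Conditional Variance

The next lemma replaces $\xi_t\xi_t'$ by $\Sigma$ without any independence between $\xi_t$ and the past score.

**Lemma A.2.** *Let $\|B\|_\circ\le1$ and $Y_t=BS_t$. Then*

$$\mathbb E\Big|\sum_t(\xi_t'Y_{t-1})^2-\sum_tY_{t-1}'\Sigma Y_{t-1}\Big|\le C(TL)^{3/2}.$$

*Proof.* The difference is the left side of (A.1), with $\eta_t=B\xi_t$ and the predictable matrices $A_t=R_t$. By Lemma A.1, the first and last terms on the right of (A.1) are bounded in $L^1$ by

$$\mathbb E\big([R_T]_*[Y_T]^2\big)\le C\sqrt{TL}\,TL,\qquad \sum_t\mathbb E\big([R_t]_*[\eta_t]^2\big)\le CT\sqrt{TL}\,L .$$

The middle term is a martingale. By the Burkholder–Gundy inequality for the conditional square function, its $L^1$ norm is at most

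$$C\,\mathbb E\Big(\sum_t(\eta_t'R_tY_{t-1})^2\Big)^{1/2}\le C\,\mathbb E\Big\{\max_t[Y_t]\,\Big(\sum_t[R_t]_*^4\Big)^{1/4}\Big(\sum_t[\eta_t]^4\Big)^{1/4}\Big\}.$$

Hölder's inequality with exponents $(4,2,4)$ bounds this by $C\sqrt{TL}\cdot T^{1/4}\sqrt{TL}\cdot T^{1/4}\sqrt L=C(TL)^{3/2}$. ∎

**Lemma A.3.** *Let $B$ be symmetric with $\|B\|_\circ\le1$, and put $h_t=\xi_t'BS_{t-1}$.*

*(a) For $t\le T$,*
$$\Big\|\sum_{s\le t}X_sh_s\Big\|_2\le CT\sqrt L,\qquad\Big\|\sum_{s\le t}X_s^2\,\xi_s'B\xi_s-t\operatorname{tr}(B\Sigma)\Big\|_2\le C(L\sqrt T+L^2).$$

*(b) $\mathbb E\big|\sum_th_t^2-\tfrac12T^2\operatorname{tr}(B\Sigma B\Sigma)\big|\le CT^2L\,r_L$.*

*(c) $\mathbb E\max_t|h_t|\le CT\sqrt L\,r_L$.*

*Proof.* (a) Lemma A.2 and $\mathbb E\,Y_t'\Sigma Y_t\le CTL$ give $\sum_t\mathbb Eh_t^2\le CT^2L$, which is the first bound. The second expression equals $\sum_{s\le t}(X_s^2-1)\xi_s'B\xi_s+\operatorname{tr}(BR_t)$. The martingale has $L^2$ norm at most $CL\sqrt T$. Each entry of $R_t$ has variance at most $KT$ and absolute mean at most $L$, and $\sum_{i,j}|B_{ij}|\le CL$.

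(b) We have $S_t'BS_t=2\sum_{s\le t}X_sh_s+\sum_{s\le t}X_s^2\xi_s'B\xi_s$. Applying this identity and (a) with $B\Sigma B$ in place of $B$ gives

$$\big\|Y_t'\Sigma Y_t-t\operatorname{tr}(B\Sigma B\Sigma)\big\|_2\le C(T\sqrt L+L^2)\le CTL\,r_L .$$

Sum over $t<T$ and use Lemma A.2.

(c) Cut $[1,T]$ into blocks of length $L$. The sum of $\|Z_s\|^2$ over a block has mean and variance at most $CL$, so the largest block sum has expectation at most $C(L+\sqrt T)$. Each $\xi_t$ involves at most two blocks. By Cauchy–Schwarz and Lemma A.1(b), $\mathbb E\max_t|h_t|\le C\sqrt{TL}(\sqrt L+T^{1/4})$. Finally, $T^{-1/4}\le r_L$. ∎

The last lemma is the standard Lindeberg argument with stopping; see Bolthausen (1982).

**Lemma A.4.** *Let $b_t\in\mathbb R^{d_1}$ be $\mathcal I(t-1)$-measurable, and put $v_t=\sum_{s\le t}\|b_s\|^2$ and $U_t=\sum_{s\le t}b_s'X_s$. Then*
$$\mathsf d(U_T,N)\le C\big(\mathbb E|v_T-1|+\mathbb E\max_t\|b_t\|\big).$$

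*Proof.* Assume that the right side is finite. The time $\tau=\max\{t\le T:v_t\le1\}$ is a stopping time. Put $\psi(v,y)=\mathbb E\varphi(y+\sqrt{1-v}\,N)$. On $\{t\le\tau\}$, the variables $b_t'X_t$ and $\|b_t\|N$ have the same first two conditional moments. Taylor's formula thus bounds the conditional mean of $\psi(v_t,U_t)-\psi(v_{t-1},U_{t-1})$ in absolute value by $C\|b_t\|^3$. Summing over $t\le\tau$ gives

$$|\mathbb E\psi(v_\tau,U_\tau)-\mathbb E\varphi(N)|\le C\,\mathbb E\max_t\|b_t\|.$$

Expanding around $U_\tau$ gives $|\mathbb E\psi(v_\tau,U_\tau)-\mathbb E\varphi(U_T)|\le\frac12\mathbb E(1-v_\tau)+\frac12\mathbb E(v_T-v_\tau)$. It remains to note that $1-v_\tau\le|v_T-1|+\max_t\|b_t\|$. ∎

## Appendix B: Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

*Sum of squares.* As in Andriollo (2026), write

$$\|X_t\|^2\|Z_{t-j}\|^2-d_1d_2=(\|X_t\|^2-d_1)\|Z_{t-j}\|^2+d_1(\|Z_{t-j}\|^2-d_2).$$

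Summed over $t$, each part has $L^2$ norm at most $C\sqrt T$. Hence $\|T\mathcal T_{1\omega}-\mu\|_2/\sigma\le C\sqrt{M/T}$.

*Cross-products.* Set $\omega(j)=0$ for $j\ge T$. We have $T\mathcal T_{2\omega}/\sigma=\sum_tb_t'X_t$, where

$$b_{k,t}=\frac{2h_{k,t}(\omega)}{T\sigma},\qquad h_{k,t}(\omega)=\sum_j\omega(j)\sum_{s<t}X_{k,s}\langle Z_{t-j},Z_{s-j}\rangle .$$

If $\omega$ is supported on $[1,L]$, then $h_{k,t}(\omega)$ is the variable $h_t$ of Lemma A.3 for the $k$th coordinate of $X$ and $B=\operatorname{diag}(\omega)\otimes I_{d_2}$.

In general, write $\omega=\sum_{m\ge0}\omega_m$, where $\omega_0$ is the restriction to $j\le M$ and $\omega_m$ is the restriction to $2^{m-1}M<j\le2^mM$. Then $|\omega_m|\le C4^{-m}$. Consider the symmetric bilinear form

$$\mathcal E_k(\omega,\tilde\omega)=\sum_th_{k,t}(\omega)h_{k,t}(\tilde\omega)-\frac{T^2}2\sum_{j,l}\omega(j)\tilde\omega(l)\|\Gamma(j-l)\|^2 .$$

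For $m\ge m'$, apply Lemma A.3(b) to $4^m\omega_m\pm4^{m'}\omega_{m'}$ with $L=\min(2^mM,T)$. Polarization gives

$$\mathbb E|\mathcal E_k(\omega_m,\omega_{m'})|\le C\,4^{-m-m'}\,2^{3m/2}\,T^2Mr_M .$$

These bounds are summable, so $\mathbb E|\sum_t\|b_t\|^2-1|\le Cr_M$. Lemma A.3(c) likewise gives $\mathbb E\max_t\|b_t\|\le C\sum_m4^{-m}2^mr_M$. Lemma A.4 now yields $\mathsf d(H,N)\le Cr_M$.

*Scale.* By the triangle inequality in a weighted $\ell^2$ space,

$$\mathbb E(\widehat\sigma-\sigma)^2\le2d_1\sum_{j,l}\omega(j)\omega(l)\,\mathbb E\|\widehat\Gamma(j-l)-\Gamma(j-l)\|^2\le C\sum_{j,l}\omega(j)\omega(l)\Big(\frac1T+\frac{(j-l)^2}{T^2}\|\Gamma(j-l)\|^2\Big).$$

Since $\omega(j)(j-l)^2\le KM^2$ for $j\ge l$, this is at most $CM^2/T$. The final assertion follows from the theorems of Slutsky and Pólya, applied along an arbitrary sequence of admissible laws. ∎

### B.2 Proof of Theorem 2

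We use the noncommutative Wiener lemma (Baskakov, 1990): if a matrix $A$ is invertible on $\ell^2(\mathbb Z)$ and $\|A\|_\circ<\infty$, then $\|A^{-1}\|_\circ<\infty$. The matrices $\Sigma$ for $L=1,2,\dots$ have eigenvalues bounded away from zero. Applying the lemma to their direct sum, padded with an identity, gives $\sup_L\|\Sigma^{-1}\|_\circ<\infty$.

Take $L=M$ and $R=R_T$. For a column $s$ of $S$, put $a=\Sigma^{-1}s/T$. Then $s=Va-Ra$, so

$$s'V^{-1}s=T^{-1}s'\Sigma^{-1}s-a'Ra+(Ra)'V^{-1}(Ra). \tag{B.1}$$

Lemma A.1 gives $[R]_*=O_p(\sqrt{TM})$ and $[a]^2=O_p(M/T)$. Hence $\|R\|_{op}\le\sqrt M[R]_*=o_p(T)$ and $\|V^{-1}\|_{op}=O_p(1/T)$. Also $\|Ra\|\le M^{1/4}[R]_*[a]$. The last two terms of (B.1) are therefore $O_p(M^{3/2}/\sqrt T)$ and $O_p(M^{5/2}/T)$. Both are $o_p(\sqrt M)$.

Sum the first term over the columns, and apply Lemma A.3 with $B=\Sigma^{-1}$. The sum of squares equals $p+O_p(M/\sqrt T+M^2/T)$. The martingale part, divided by $\sqrt{2p}$, converges in distribution to $N$ by Lemma A.4. ∎

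## Appendix C: Proofs of the Lower Bounds

### C.1 The Effect of the Exchanges

Here $L=M\to\infty$, $M/T\to0$ and $\Sigma=I$. We allow any $u\ge0$ and any $n\ge cT$ with $u+2n\le T$, and all bounds are uniform in $u$. From now on $z$ denotes the vector after the exchanges.

The pair $(g,z)$ is independent of $(Z_t)_{t\notin I_2}$. Its density under $P_\iota$, relative to $P_0$, is

$$\prod_{k\le M/2}(1+\iota s_k\tilde s_k),\qquad s_k=\operatorname{sign}(g_k^2-g_{\bar k}^2),\qquad \tilde s_k=\operatorname{sign}(\|z_k\|^2-\|z_{\bar k}\|^2).$$

For a finite sequence $a$, let $c_h(a)=\sum_ja(j)a(j+h)$. Define

$$F=g'(\tilde V_{I_2}-\|z\|^2I)g=2\sum_{h=1}^{M-1}c_h(g)c_h(z).$$

Then $\mathbb E_0F=0$ and $\mathbb E_0F^2=4\sum_h(M-h)(n-h)\le2M^2n$.

**Lemma C.1.** *$n\,\mathbb E_\iota F=(\iota\kappa+o(1))(2nM)^{3/2}$ and $\operatorname{Var}_\iota F\le CM^2n$.*

*Proof. Mean.* Express $F$ in the sine coordinates. The density is invariant under a sign change of any coordinate, so only products of two squares contribute. Put $\rho_k(h)=c_h(e_k)$. The coefficient of $g_a^2\|z_b\|^2$ in $F$ is $2\sum_{h\ge1}\rho_a(h)\rho_b(h)$.

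The covariance of $g_a^2$ and $\|z_b\|^2$ vanishes unless $a$ and $b$ lie in the same pair. Within a pair, it equals $\iota\gamma$ if $b=a$ and $-\iota\gamma$ if $b=\bar a$, where

$$\gamma=\tfrac12\mathbb E_0|g_k^2-g_{\bar k}^2|\cdot\tfrac12\mathbb E_0\big|\|z_k\|^2-\|z_{\bar k}\|^2\big|\sim\frac2\pi\sqrt{\frac{2q}\pi}.$$

Since $e_{\bar k}(j)=(-1)^{j+1}e_k(j)$, we have $\rho_{\bar k}(h)=(-1)^h\rho_k(h)$. Consequently

$$\mathbb E_\iota F=8\iota\gamma\sum_{k\le M/2}\ \sum_{h\ge1\text{ odd}}\rho_k(h)^2 .$$

Let $\theta_k=\pi k/(M+1)$ range over a compact subset of $(0,\pi/2)$. Summing a geometric series gives $\rho_k(h)=(1-h/M)\cos h\theta_k+O(1/M)$, so the inner sum is $M/12+O(1)$. For every $k$, the inner sum is at most $M$. The double sum is thus asymptotic to $M^2/24$. As $q\sim n/M$, the formula for the mean follows.

*Variance.* Form the groups $(g_k,g_{\bar k};z_k,z_{\bar k})$, and one further group holding all unpaired coordinates. The groups are independent under $P_\iota$. Each has density at most 2 relative to $P_0$, and has the same $g$-marginal and $z$-marginal as under $P_0$. Each is invariant under negating its $g$-part or its $z$-part.

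Write $c_h(g)=\sum_Jc_{h,J}(g)$, where $J$ runs over sets of one or two groups. The term $c_{h,J}$ is a centered quadratic form when $|J|=1$, and is bilinear in the two groups when $|J|=2$. Decompose $c_h(z)$ in the same way. Then $F=\sum_{J,J'}F_{J,J'}$, with $F_{J,J'}=2\sum_hc_{h,J}(g)c_{h,J'}(z)$. These terms are orthogonal under $P_0$, and $\mathbb E_\iota F_{J,J'}^2\le16\,\mathbb E_0F_{J,J'}^2$.

Under $P_\iota$, integrating $F_{J,J'}$ over any one group in $J\cup J'$ gives zero, unless $J=J'$ is a singleton. For a group in only one of $J$ and $J'$, this follows from the unchanged marginals. For a group in both, it follows from sign invariance. Hence terms with different unions $J\cup J'$ are uncorrelated. Each union arises a bounded number of times, so $\operatorname{Var}_\iota F\le C\,\mathbb E_0F^2$. ∎

Let $S^{(1)},V^{(1)},R^{(1)}$ be the contributions of the $n_1=n$ dates in $I_1$ to $S$, $V$ and $R=R_T$. Let $S^{(2)},V^{(2)},R^{(2)}$ be the contributions of the other $n_2=T-n$ dates. Put $g^{(i)}=(V^{(i)})^{-1/2}S^{(i)}$, so that $g^{(1)}=g$. The vector $g^{(2)}$ is standard normal and independent of the $\sigma$-field $\mathcal G$ generated by $Z$ and $(X_t)_{t\in I_1}$. For every interval $I$, the entrywise means and variances give

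$$\mathbb E\|R_I\|^2\le CM^2T,\qquad \mathbb E(\operatorname{tr}R_I)^2\le C(M^2T+M^4). \tag{C.1}$$

**Lemma C.2.** *(a) The $L^8$ norm of $\|R_I\|_{op}$ is at most $CM^{1/8}\sqrt{TM}$.*

*(b) Under $P_\iota$, both $S^{(1)\prime}R^{(2)}S^{(1)}$ and $S'RS$ equal $\iota\kappa(2nM)^{3/2}$ up to errors with $L^1$ norm $o((TM)^{3/2})$.*

*Proof.* (a) Let $f$ be the symbol of $\tilde V_I-|I|\Sigma$. At each $\theta$, it is a quadratic polynomial in Gaussian variables with second moment at most $CM|I|$. Hypercontractivity gives $\mathbb Ef(\theta)^8\le C(M|I|)^4$. Nikolskii's inequality for trigonometric polynomials of degree at most $M$ gives $\sup|f|^8\le CM\int f^8$. Now use (A.2), and treat the three boundary sums as in the proof of (A.3).

(b) Let $\Delta=S^{(i)}-\sqrt{n_i}\,g^{(i)}$. Given $V^{(i)}$, it is a centered Gaussian vector with covariance $Q=((V^{(i)})^{1/2}-\sqrt{n_i}\,I)^2$. Comparing eigenvalues shows that $\|Q\|\le\|R^{(i)}\|$. Hence

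$$\mathbb E[\Delta]^4\le3\,\mathbb E\sum_h\Big(\sum_jQ_{j,j+h}\Big)^2\le3M\,\mathbb E\|Q\|^2\le CM^3T .$$

Also $\mathbb E[g^{(i)}]^4\le CM^2$. By Lemma A.1(c) and Hölder's inequality, replacing each $S^{(i)}$ by $\sqrt{n_i}\,g^{(i)}$ changes either quadratic form by $O((TM)^{3/2}(M/T)^{1/4})$ in $L^1$. In view of Lemma C.1, it remains to show that

$$g'R^{(1)}g,\qquad g^{(2)\prime}Rg^{(2)},\qquad g'Rg^{(2)},\qquad g'R^{(2)}g-F$$

are all $o(M^{3/2}T^{1/2})$ in $L^1$.

In the first two expressions, the vector is independent of the matrix, so (C.1) gives the bound $C(M\sqrt T+M^2)$. For the third, condition on $\mathcal G$ and use (a) to get the bound $\mathbb E\|Rg\|\le CM^{9/8}\sqrt T$.

For the fourth, let $J$ contain the at most $M$ sample dates that follow $I_2$, and let $J'$ contain all later dates. Then

$$g'R^{(2)}g-F=g'(R_{[1,u]}+R_{J'})g+g'(R_J+V_{I_2}-\tilde V_{I_2})g+(\|z\|^2-n)\|g\|^2 .$$

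The first matrix does not involve $z$, so it is independent of $g$ and (C.1) applies again. The second term is $O(M^2)$ in $L^1$, by Lemma A.1(c) and (A.3). The third is $O(M\sqrt T)$. ∎

### C.2 Proof of Theorem 3

(i) Put $\varepsilon=\sqrt{M/T}$. Since $M^2/T\to\infty$, we have $M^{-1/2}=o(\varepsilon)$. Given $\mathcal G$, the statistic $H$ is a quadratic polynomial in $g^{(2)}$, with mean and variance

$$m=\frac{\|S^{(1)}\|^2+\operatorname{tr}V^{(2)}-T\mu}{T\sqrt{2M}},\qquad v=\frac{2S^{(1)\prime}V^{(2)}S^{(1)}+\|V^{(2)}\|^2}{T^2M}.$$

*The variance.* Insert $V^{(2)}=n_2I+R^{(2)}$. By Lemma A.3(a) and (C.1), the ratios $2n_2\|S^{(1)}\|^2/(T^2M)$ and $\|V^{(2)}\|^2/(T^2M)$ equal $1/2$ and $1/4$, up to $O(M^{-1/2}+M/T)$ in $L^1$. Lemma C.2(b) then gives

$$\mathbb E_\iota\big|v-\tfrac34-2\iota\kappa\varepsilon\big|=o(\varepsilon).$$

In particular, $P_\iota(v<1/2)=o(\varepsilon)$.

*The mean.* Define $m_0$ by replacing $\operatorname{tr}V^{(2)}$ with $M\|z\|^2$ in $m$. Each diagonal entry of $V^{(2)}$ differs from $\|z\|^2$ by $O(\sqrt M)$ in $L^2$, so $\|m-m_0\|_2=O(\varepsilon^2)$. The exchanges preserve $S^{(1)}$ and $\|z\|$, so the law of $m_0$ does not depend on $\iota$. Theorem 1 with sample size $n$, together with $\|z\|^2=n+O_p(\sqrt n)$, gives $m_0\xrightarrow{d}\mathcal N(0,1/4)$.

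*Conditional normality.* We use the argument of Nourdin and Peccati (2009). Let $G$ be a standard normal vector, let $A$ be symmetric, and put $U=b'G+G'AG-\operatorname{tr}A$, with variance $s^2$. Gaussian integration by parts gives

$$\mathbb E[Uf(U)]=\mathbb E\big[f'(U)\langle b+2AG,\,b+AG\rangle\big].$$

The inner product has mean $s^2$ and variance $9\|Ab\|^2+8\operatorname{tr}A^4\le9\|A\|_{op}^2s^2$. Stein's equation therefore bounds the Kolmogorov distance between $U/s$ and $N$ by $3\|A\|_{op}/s$. In our case $A=V^{(2)}$. On $\{v\ge1/2\}$, the bound is at most $C\|V^{(2)}\|_{op}/(T\sqrt M)$, whose expectation is $o(\varepsilon)$ by Lemma C.2(a).

*Conclusion.* The function $\Psi(m,v)=1-\Phi((x-m)/\sqrt v)$ has bounded first and second derivatives on $v\ge1/2$. Uniformly in $x$, we obtain $P_\iota(H>x)=\mathbb E\Psi(m_0,\tfrac34+2\iota\kappa\varepsilon)+o(\varepsilon)$. Hence

$$P_\iota(H>x)-P_0(H>x)=2\iota\kappa\varepsilon\,\mathbb E\,\partial_v\Psi(m_0,\tfrac34)+o(\varepsilon). \tag{C.2}$$

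The expectation converges to the derivative of $1-\Phi(x/\sqrt{v+1/4})$ at $v=3/4$, which is $x\phi(x)/2$.

(ii) Combine (B.1), Lemma C.2(b) and $\mu=M+O(M^2/T)$. For any admissible $(u,n)$,

$$\frac{\mathcal W-M}{\sqrt{2M}}=H-\Big(\frac{\iota\kappa}{\sqrt2}\Big(\frac{2n}T\Big)^{3/2}+o_p(1)\Big)\frac M{\sqrt T}+\frac{(RS)'V^{-1}(RS)}{T^2\sqrt{2M}}. \tag{C.3}$$

By Theorem 1, $H\xrightarrow{d}N$. If $M=O(\sqrt T)$, Lemma C.2(a) gives $\|R\|_{op}=o_p(T)$ and shows that the last term is $O_p(M^{7/4}/T)=o_p(1)$. This proves (ii).

(iii) The last term of (C.3) is nonnegative, which gives divergence under $P_{-1}$.

For the stationary version, fix $\delta\in(0,1/2)$ and put $n=\lfloor\delta T/2\rfloor$. Start from independent Gaussian white noises on $\mathbb Z$, and draw $u$ uniformly from $\{0,\dots,T-1\}$. Carry out the construction with $\iota=-1$ on every segment $(u+kT,u+kT+2n]$, $k\in\mathbb Z$, using the actual lagged values in $\xi_t$. For large $T$, different segments use disjoint sets of variables. The resulting process is jointly strictly stationary and belongs to $\mathcal P$.

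With probability $1-\delta-o(1)$, we have $M\le u\le T-2n$. Given such a $u$, the sample has the law $P_{-1}$ with parameters $(u,n)$, and (C.3) diverges uniformly in $u$. A diagonal argument, with $\delta\to0$ sufficiently slowly, completes the proof. ∎

### C.3 Proof of Corollary 1

Under $P_0$, the vector $G=V^{-1/2}S$ is standard normal and independent of $Z$. We have $H=H_0+U$, where

$$H_0=\frac{\|G\|^2-M}{\sqrt{2M}},\qquad U=\frac{G'RG-\mathbb E\operatorname{tr}R}{T\sqrt{2M}} .$$

Since $\mathbb ER=-\operatorname{diag}(1,\dots,M)$, we get $\|\mathbb E[U|G]\|_2\le CM/T$. From (C.1) and $\operatorname{Var}(\operatorname{tr}R)\le CM^2T$, we get $\mathbb EU^2\le CM/T$. Taylor's formula gives $\mathsf d(H,H_0)\le CM/T$. Lindeberg's bound for i.i.d. sums gives $\mathsf d(H_0,N)\le CM^{-1/2}$, which proves the second claim.

For the first claim, the upper bound is Theorem 1. For the lower bound, it suffices to treat two kinds of subsequence.

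If $M^2/T$ is bounded, then $r_M\asymp M^{-1/2}$ and $M/T=o(r_M)$. The chi-squared characteristic function gives $\mathbb E\sin H_0\sim-\frac{\sqrt2}3e^{-1/2}M^{-1/2}$, so $P_0$ attains the rate.

If $M^2/T\to\infty$, then $r_M\sim\varepsilon$. Choose an admissible $\varphi$ such that $\varphi'$ has compact support and $\int\varphi'(x)\,x\phi(x)\,dx\ne0$. Integrating (C.2) against $\varphi'$ gives $|\mathbb E_1\varphi(H)-\mathbb E_0\varphi(H)|\ge c\varepsilon$. Hence $P_1$ or $P_0$ attains the rate. ∎

### C.4 Proofs of Propositions 2 and 3

For sign-valued series, $T\mathcal T_{1\omega}=\mu$ exactly, and

$$T\mathcal T_{2\omega}=\frac2T\sum_{i,j\ge1}\ \sum_{t=i+j+1}^T\omega(j)\,w_{t,i,j},\qquad w_{t,i,j}=X_tX_{t-i}Z_{t-j}Z_{t-i-j}.$$

When $X$ and $Z$ are independent, the $w_{t,i,j}$ are centered and orthonormal.

*Proposition 2.* If $Z_t=X_{t-1}$, every product of two $w$'s has nonnegative mean. Moreover $w_{t,i,j}=w_{t,j+1,i-1}$ for $i\ge2$. Taking $2\le i\le M/4$, $j\le M/4$, $i\ne j+1$ and $t>T/2$ gives at least $cM^2T$ coincidences between distinct terms. Thus $\mathbb EH^2$ exceeds its value under independence by at least $cM/T$.

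In both cases $\mathbb EH^2\le C$, by Lemma A.3(a). Since $H$ is a polynomial of degree at most four in independent signs, hypercontractivity gives $\mathbb EH^4\le C$. Second moments therefore pass to subsequential limits, and the two limits differ. ∎

*Proposition 3.* The statistic $\mathcal T_{2\omega}^c$ keeps the terms with $i<j$. If $X_t=Z_{t-1}$, then $w_{t,i,j}=Z_{t-1}Z_{t-i-1}Z_{t-j}Z_{t-i-j}$. For $j\ge i+2$, the four indices are strictly decreasing and determine $(t,i,j)$. For $j=i+1$, the product reduces to $Z_{t-1}Z_{t-2i-1}$, which determines $(t,i)$. The retained terms are thus distinct nonconstant monomials, so they are still centered and orthonormal. Hence $T\mathcal T_{2\omega}^c$ has mean zero and the same variance $D^{(Hete)}$ as under the null. ∎
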